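\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\RLP}{\mathrm{RLP}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\fcc}{\overline{\chi}_f}
\DeclareMathOperator{\rdim}{rdim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\arc}{arc}

\begin{document}
\title{Local Partial Clique Covers for Index Coding\\ Beyond the Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
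In index coding, a broadcaster serves $n$ users, each of whom wants one message and already holds some of the others, as recorded by a directed graph. Agarwal and Mazumdar (2016) bounded the optimal broadcast rate by the local partial clique cover number and by its fractional and recursive relaxations. The constraint in their programs adds up the dimensions of the signals that reach a user, so it is a union bound.

We prove that, for every graph, this constraint can be replaced by the weaker condition of the Lov\'asz local lemma, in Shearer's form. The resulting bound never exceeds the fractional local partial clique cover number. It can be smaller by a factor logarithmic in the rate, and by no more.

A recursive version of our bound, in which signals are confined by \emph{masks}, never exceeds the recursive bound of Agarwal and Mazumdar and can gain a polynomial factor. On a family of undirected graphs it is at most $R^{1/2+o(1)}$, where $R=n^{\Omega(1)}$. On the same graphs their recursive bound, enhanced composite coding, and every time sharing of scalar linear codes over any fields all need rate at least $R-1/2$. Our codes are vector linear, exist over every finite field, and have large block length.
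\end{abstract}

\section{Introduction}

An instance of index coding \cite{BK,BBJK} is a directed graph $\cG$ on $n$ users. User $v$ wants a message $x_v$ and knows the messages of its out-neighbors. A broadcaster who knows all messages sends one codeword, from which every user must decode. The length of the codeword divided by the length of a message is the \emph{broadcast rate}.

The shortest scalar linear code is described by the minrank of $\cG$ \cite{BBJK}, which is itself a search over all such codes. A long line of work therefore looks for codes that can be read off from the combinatorial structure of the graph. Birk and Kol \cite{BK} covered the graph by cliques and by partial cliques. Shanmugam, Dimakis and Langberg \cite{SDL13} showed that only the cliques that interfere at a given user need to be counted. The two ideas were combined in \cite{SDL14,AK}, and more efficiently by Agarwal and Mazumdar \cite{AM} (see also \cite{AFM}), whose bound is the \emph{local partial clique cover number}. Other general schemes include interlinked cycle covers \cite{TOJ}, the update-based (UMCD) codes of \cite{SAS}, and composite coding \cite{ABKSW,LSAK}.

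In the scheme of \cite{AM}, each partial clique is given a subspace of the space of transmissions, and these subspaces are in general position. If $k$ interfering subspaces each fill a fraction $p$ of the space, a fraction $1-kp$ is left for the desired signal. But two partial cliques that do not disturb each other need not be in general position. If the $k$ subspaces are placed on different factors of a tensor product, they behave like independent events, and the fraction left is $(1-p)^k$. The desired signal then fits with $p$ about $(\ln k)/k$ instead of $1/(k+1)$. The difficulty is that every user asks for a different tensor decomposition, and also needs its own signal to be in general position with its interference.

In this paper we show that all these requests can be met at once, with arbitrarily small loss. As a result, the main theorem of \cite{AM} remains true when its linear constraint is replaced by Shearer's condition \cite{Sh}. An extension of the same scheme reduces the rate, on some graphs, to about the square root of the rates given by the schemes above.

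That subspaces obey a local lemma was discovered in quantum information theory by Ambainis, Kempe and Sattath \cite{AKS}. Shearer's form of it is due to Sattath et al.\ \cite{SMLM}, and was shown to be tight by He et al.\ \cite{HLSZ}. Tensor constructions of matrices with a prescribed commutation graph also appear in free probability \cite{ChC}. To our knowledge these ideas have not been used for index coding.

Section~\ref{sec:prelim} recalls the earlier bounds and states our theorems. Section~\ref{sec:further} applies the main theorem to local colorings and to a random model. The coding scheme is built in Section~\ref{sec:ach}, and the graphs that separate it from earlier schemes in Section~\ref{sec:sep}. Two auxiliary arguments are in the appendices.

\section{Preliminaries and main result}\label{sec:prelim}

\subsection{Notations}
\begin{itemize}
\item $[m]=\{1,\dots,m\}$. The vertex set of $\cG$ is $V$, and $\cG|_S$ is the subgraph induced by $S$. The letter $S$ always denotes a nonempty subset of $V$.
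\item $N(v)$ is the set of out-neighbors of $v$. We put $B[v]=V\setminus N(v)$, which contains $v$, and $B(v)=B[v]\setminus\{v\}$. We call $\cG$ \emph{undirected} if all its edges are bidirectional.
\item $k_S+1=\max_{v\in S}|S\cap B[v]|$. Thus $S$ is a $k_S$-partial clique, and it is a clique when $k_S=0$. The fractional clique cover number is $\fcc(\cG)$.
\item Two sets $S\neq S'$ \emph{conflict} if one of them meets $B[v]$ for some vertex $v$ of the other.
\item For a subspace $X$ of a space $H$, the relative dimension is $\rdim X=\dim X/\dim H$.
\end{itemize}

\begin{definition}[Linear index code]
A linear index code over a field $\F$, of length $r$ and block length $\ell$, is a family of $\ell$-dimensional subspaces $X_v\subseteq\F^r$ with
\begin{equation}\label{eq:align}
X_v\cap\sum_{u\in B(v)}X_u=0,\qquad v\in V.
\end{equation}
Its rate is $r/\ell$. It is \emph{scalar} if $\ell=1$.
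\end{definition}

The broadcaster regards $x_v$ as a vector of $X_v$ and sends $\sum_v x_v$, and \eqref{eq:align} lets every user decode. Let $\beta_q(\cG)$ be the infimum of the rates of linear codes over $\F_q$. The optimal broadcast rate $\beta(\cG)$ is at most $\beta_q(\cG)$. A code over the algebraic closure of $\F_q$ is defined over a finite extension, and restricting scalars turns it into a code over $\F_q$ of the same rate. For example, an MDS code shows that $\beta_q(\cG|_S)\le k_S+1$.

Let $D$ be an undirected graph with vertex weights $p(c)\ge0$. For a set $U$ of its vertices, define
\[
Z_U=\sum_{\substack{I\subseteq U\\ I\text{ independent in }D}}\ \prod_{c\in I}\bigl(-p(c)\bigr),
\qquad Q_D(U,p)=\min_{W\subseteq U}Z_W .
\]
\emph{Shearer's condition} is $Q_D(U,p)>0$. Vertices of weight zero have no effect on $Q_D$. If $\Gamma[c]$ consists of $c$ and its neighbors in $D$, then
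\begin{equation}\label{eq:rec}
Z_U=Z_{U\setminus\{c\}}-p(c)\,Z_{U\setminus\Gamma[c]},\qquad c\in U.
\end{equation}
The following facts are standard. The first is the union bound and the last is the local lemma.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] If $\sum_{c\in U}p(c)<1$, then $Q_D(U,p)\ge1-\sum_{c\in U}p(c)$, with equality if $D$ is complete.
\item[(b)] If $Q_D(U,p)>0$, then $Q_D(U,p)=Z_U\le\prod_{c\in U}(1-p(c))$.
\item[(c)] Let $0<x<1$. If $D|_U$ has maximum degree at most $\Delta$ and $p(c)\le x(1-x)^\Delta$ on $U$, then $Q_D(U,p)\ge(1-x)^{|U|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, as long as the values $Z_W$ are positive, they do not increase with $W$ and are at most $Z_\emptyset=1$. Hence
\[
Z_{W\setminus\{c\}}-p(c)\le Z_W\le(1-p(c))Z_{W\setminus\{c\}},
\]
and (a) and (b) follow by induction. For (c) we show by induction on $|W|$ that $Z_W\ge(1-x)Z_{W\setminus\{c\}}>0$. The inductive hypothesis gives $Z_{W\setminus\{c\}}\ge(1-x)^\Delta Z_{W\setminus\Gamma[c]}$, so the term subtracted in \eqref{eq:rec} is at most $xZ_{W\setminus\{c\}}$.
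\end{proof}

\subsection{Prior work}

Consider the program
\begin{equation}\label{eq:AM}
\begin{array}{ll}
\text{minimize}& t\\
\text{subject to}& \sum_S\min\{|S\cap B[v]|,\,k_S+1\}\,\rho_S\le t,\quad v\in V,\\[2pt]
\text{and}& \sum_{S\ni v}\rho_S\ge1,\quad v\in V.
\end{array}
\end{equation}
Its value is denoted $\IP(\cG)$ when $\rho_S\in\{0,1\}$, and $\LP(\cG)$ when $\rho_S\in[0,1]$. The recursive value $\RLP(\cG)$ equals $1$ on a single vertex. Otherwise it is the value of the fractional program over sets $S\ne V$, with $\RLP(\cG|_S)$ in place of $k_S+1$.

\begin{theorem}[Agarwal and Mazumdar \cite{AM}]\label{thm:AM}
The rate $\IP(\cG)$ is achieved by a scalar linear code over a large enough field. Moreover, $\beta(\cG)\le\LP(\cG)$ and $\beta(\cG)\le\RLP(\cG)$.
\end{theorem}

These programs contain the partial clique cover and local chromatic number bounds as special cases. We will also compare with two quantities from outside this family.
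\begin{itemize}
\item $\TS(\cG)$ is the best rate of a \emph{time sharing of scalar linear codes}. It is the minimum of $\sum_S\rho_Sr_S$ over $\rho\ge0$ with $\sum_{S\ni v}\rho_S\ge1$ for all $v$, where $r_S$ is the least length of a scalar linear code for $\cG|_S$ over any field. It is a lower bound on $\fcc(\cG)$, on the minrank over every field, and on the rates of the schemes of \cite{TOJ,SAS} and of their fractional versions.
\item $\CC(\cG)$ is the rate of enhanced composite coding \cite{LSAK}, which improves on \cite{ABKSW}. Its linear program is written out in Appendix~\ref{app:cc}.
\end{itemize}

\subsection{Our main results}

Given weights $\rho$, let $\cP$ be the family of sets with $\rho_S>0$. Let $D_\rho$ be the graph on $\cP$ in which two sets are adjacent when they conflict.

\begin{theorem}\label{thm:main}
Let $\sigma(\cG)$ be the infimum of the numbers $t>0$ for which there are weights $\rho_S\in[0,1]$ such that, for every $v\in V$, we have $\sum_{S\ni v}\rho_S\ge1$ and
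\begin{equation}\label{eq:main}
Q_{D_\rho}(\cP,p_v)>0,\qquad\text{where}\quad
p_v(S)=\frac{\rho_S}{t}\min\{|S\cap B[v]|,\,k_S+1\}.
\end{equation}
Then, for every directed graph $\cG$ and every prime power $q$,
\[
\beta(\cG)\le\beta_q(\cG)\le\sigma(\cG)\le\LP(\cG)\le\sigma(\cG)\bigl(1+\ln\sigma(\cG)\bigr).
\]
\end{theorem}

If $D_\rho$ is complete, then \eqref{eq:main} is the first constraint of \eqref{eq:AM} with strict inequality. The saving comes from pairs of partial cliques that do not conflict.

To save more than a logarithmic factor, we let a user remove many partial cliques in one step. We introduce auxiliary subspaces, called masks, and confine each signal to an intersection of masks. Discarding one mask then discards every signal inside it.

\begin{definition}[Masked cover]\label{def:mask}
A masked cover consists of the following data:
\begin{itemize}
\item a family $\cP$ of nonempty vertex sets (\emph{pieces}) covering $V$, with costs $\kappa_S\ge1$, and a finite set of \emph{masks}. Pieces and masks together form the set $\cC$ of \emph{labels};
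\item a graph $D$ on $\cC$, and weights $\pi_c\in(0,1]$ with $\kappa_S\pi_S\le1$ for all pieces $S$;
\item for each piece $S$, an independent set $A_S$ of $D$ consisting of $S$ and zero or more masks.
\end{itemize}
Put $p_v(c)=\pi_c$ for a mask $c$, and $p_v(S)=\pi_S\min\{|S\cap B[v]|,\kappa_S\}$ for a piece $S$. We require that for every piece $S$ and every $v\in S$ there be a set $L=L(v,S)\subseteq\cC\setminus A_S$ such that
\begin{enumerate}
\item[(i)] $L$ meets $A_{S'}$ for every piece $S'\ne S$ that meets $B[v]$;
\item[(ii)] every label of $L$ is adjacent to every label of $A_S$;
\item[(iii)] $\prod_{c\in A_S}p_v(c)<Q_D(L,p_v)$.
\end{enumerate}
The \emph{value} of the cover is $1/\min_v\sum_{S\ni v}w_S$, where $w_S=\prod_{c\in A_S}\pi_c$.
\end{definition}

Define $\sigma^*(\cG)$ recursively as the infimum of the values of masked covers in which every cost $\kappa_S$ is either $k_S+1$ or, if $S\neq V$, $\sigma^*(\cG|_S)$. Like $\sigma$, this parameter makes no reference to a field.

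\begin{theorem}[Recursive bound with masks]\label{thm:mask}
Let $\cG$ be a directed graph and $q$ a prime power. If a masked cover has $\kappa_S\ge\beta_q(\cG|_S)$ for all its pieces, then $\beta_q(\cG)$ is at most its value. Moreover,
\[
\beta(\cG)\le\beta_q(\cG)\le\sigma^*(\cG)\le\min\{\sigma(\cG),\RLP(\cG)\}.
\]
\end{theorem}

By the first statement, any linear scheme over $\F_q$ may be used inside the pieces.

\subsubsection{Examples of better performance}
The next theorem compares our bounds with all the earlier quantities on one graph.

\begin{theorem}\label{thm:sep}
There is an absolute constant $C$ with the following property. Let $a,b\ge1$ be integers, and let $x_0\in(0,1)$ solve $x_0^a=(1-x_0)^b$. Then there is an undirected graph $\cG$ on $n\le2^{C(a+b)}$ vertices such that
\[
\sigma^*(\cG)\le x_0^{-a},\qquad
\min\{\LP(\cG),\RLP(\cG),\TS(\cG),\CC(\cG)\}\ge\binom{a+b}{a}-\frac12 .
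\]
If $a=1$, then also $\sigma(\cG)\le1/x_0$.
\end{theorem}

For $a=1$ and $b=3$ we get $\sigma<3.15$, while the earlier bounds are at least $3.5$. For $a=1$ and $b\to\infty$ we get $\sigma\le(1+o(1))b/\ln b$, while they exceed $b$. So the factor $1+\ln\sigma$ in Theorem~\ref{thm:main} is asymptotically attained. For $a=b$ we get
\[
\sigma^*\le2^a\qquad\text{against}\qquad\binom{2a}{a}-\frac12=4^{a-o(a)},
\]
a ratio of $n^{\Omega(1)}$.

\vspace{0.1in}
\noindent\emph{Remark (Limitations):} Our programs are not linear programs. Our codes approach the stated rates only with large block length, which we do not bound. We also do not claim that $\sigma^*$ is below $\TS$ or $\CC$ on every graph.

\section{Further results: local colorings and random instances}\label{sec:further}

Suppose that $V$ is partitioned into cliques, called \emph{classes}, and that every $B(v)$ meets at most $k$ classes. For this partition, \cite{SDL13} and Theorem~\ref{thm:AM} give rate $k+1$. Theorem~\ref{thm:main} does better when those $k$ classes have few conflicts among themselves.

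\begin{theorem}\label{thm:color}
Let $V$ be partitioned into cliques so that every $B(v)$ meets at most $k$ classes, where $k\ge3$. Suppose that, for every $v$, each class meeting $B(v)$ conflicts with at most $\Delta$ other classes meeting $B(v)$. Then
\[
\beta(\cG)\le\sigma(\cG)\le e(\Delta+1)+\frac{k}{\ln k-\ln\ln k}.
\]
\end{theorem}

\begin{proof}
Put $y=k/(\ln k-\ln\ln k)$ and $x=1/(\Delta+y+1)$, so that $(1-x)^{-1}\le e^{1/(\Delta+y)}$. Then $(1-x)^{-k}\le e^{k/y}=k/\ln k\le y$. Since $e^\theta\le1+(e-1)\theta$ on $[0,1]$, we also have
\[
\frac1{x(1-x)^\Delta}\le(\Delta+y+1)\,e^{\Delta/(\Delta+y)}\le y+e(\Delta+1).
\]
Give each class weight $1$, and let $t>y+e(\Delta+1)$. Fix $v$. Its own class and the classes meeting $B(v)$ have $p_v=1/t$, and all others have $p_v=0$. By Lemma~\ref{lem:facts}(c), $Z_W\ge(1-x)^k>1/t$ for every set $W$ of classes meeting $B(v)$. The class of $v$ is adjacent to all of these, so adding it to $W$ lowers $Z_W$ by exactly $1/t$. Thus \eqref{eq:main} holds.
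\end{proof}

For an undirected graph with singleton classes and $\Delta=0$, the same asymptotic rate follows from Molloy's bound on the chromatic number of triangle-free graphs \cite{Mo}. With larger classes, the rate can be out of reach of all scalar codes. This is the typical situation in the following model.

\begin{theorem}\label{thm:random}
Let $P=k^{10}$ and $n=k^{15}$. Each of $n$ users $v$ independently picks a uniform class $c_v\in[P]$ and a uniform $k$-element set $T_v\subseteq[P]\setminus\{c_v\}$. Let $B(v)=\{u:c_u\in T_v\}$. With probability tending to $1$ as $k\to\infty$, every scalar linear code over every field has length at least $k+1$, and
\[
\IP(\cG)=k+1,\qquad\sigma(\cG)\le(1+o(1))\frac{k}{\ln k}.
\]
\end{theorem}

\begin{proof}
The classes are cliques. Two classes of $T_v$ can conflict only through a user $u\ne v$ with $c_u\in T_v$ and $T_u\cap T_v\ne\emptyset$. Given $T_v$, each user has this property independently, with probability at most $k^3/P^2$. So the probability that some $v$ has eight such users is at most $n(nk^3/P^2)^8=1/k$. The probability that $|T_u\cap T_v|\ge4$ for some $u\ne v$ is at most $n^2(k^2/P)^4=1/k^2$. Outside these two events, Theorem~\ref{thm:color} applies with $\Delta=21$.

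For the lower bound, say that subspaces $W_1,\dots,W_P\subseteq\F^k$ \emph{serve} a pair $(c,T)$ if $W_c\not\subseteq\sum_{c'\in T}W_{c'}$. Given a scalar code of length at most $k$, let $W_c$ be the span of the vectors of class $c$. These subspaces serve every $(c_v,T_v)$.

Among any $k+1$ subspaces of $\F^k$, one lies in the sum of the others. Hence fixed subspaces serve all $n$ random pairs with probability at most $e^{-n/(k+1)}$. Now write each $W_c$ as the column space of a $k\times k$ matrix. The set of served pairs is determined by which minors of the resulting $k\times Pk$ matrix vanish. There are $\exp(O(k\ln k))$ minors, in $Pk^2$ variables. By Lemma~\ref{lem:zero} in Appendix~\ref{app:zero}, only $\exp(O(k^{13}\ln k))$ served sets occur over all fields together. A union bound shows that, with probability tending to $1$, no scalar code has length at most $k$. Then $\IP(\cG)\ge k+1$ by Theorem~\ref{thm:AM}, and the partition into classes gives equality.
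\end{proof}

\section{Achievability scheme (proof of Theorems \ref{thm:main} and \ref{thm:mask})}\label{sec:ach}

Fix a masked cover with $\kappa_S\ge\beta_q(\cG|_S)$ for all pieces, and let $\K$ be the algebraic closure of $\F_q$. We describe a family of ways to place the labels in a common space, and show that the interference is small in all of them. We then find a good placement for each user separately, and finally merge these placements into one.

\subsection{Inner codes and placements}

Decrease the weights $\pi_c$ slightly, to rational values. Then increase the costs $\kappa_S$ by a still smaller amount, so that $\kappa_S\pi_S\le1$ still holds. Condition (iii) is a strict inequality between continuous functions, so it is preserved, and the value changes arbitrarily little. We may therefore assume that each $\cG|_S$ has a linear code over $\K$ of rate at most $\kappa_S$.

Choose $d$ so that every $\pi_cd$ is an integer and every $\pi_Sd$ is a multiple of the block length of the code for $\cG|_S$. A direct sum of copies of that code gives subspaces $X_{S,u}\subseteq\K^d$, $u\in S$, of dimension $\pi_Sd$. They satisfy \eqref{eq:align} in $\cG|_S$ and span at most $\kappa_S\pi_Sd$ dimensions. For a mask $c$, fix any subspace $X_c\subseteq\K^d$ of dimension $\pi_cd$. For $v\in V$, put
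\[
E_{S,v}=\sum_{u\in S\cap B[v]}X_{S,u}\quad\text{for a piece }S,\qquad E_{c,v}=X_c\quad\text{for a mask }c.
\]
Then $\dim E_{c,v}\le p_v(c)\,d$ for every label $c$.

\begin{definition}[Placement]
A placement is a nonzero finite-dimensional $\K$-space $H$ with unital algebra homomorphisms $\varphi_c:\End(\K^d)\to\End(H)$, $c\in\cC$, such that the images of $\varphi_c$ and $\varphi_{c'}$ commute whenever $c\ne c'$ are non-adjacent in $D$.
\end{definition}

Placements exist: let each label act on its own factor of $\bigotimes_{c\in\cC}\K^d$. We use the standard description of modules over a matrix algebra. For each $c$ there is an identification $H=\K^d\otimes H'$ under which $\varphi_c(M)=M\otimes I$. The operators commuting with the image of $\varphi_c$ are then those of the form $I\otimes M'$. For a subspace $X\subseteq\K^d$ we write $\varphi_c(X)=X\otimes H'$. This is the image of $\varphi_c(M)$, for any $M$ with image $X$.

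In the same way, for an independent set $A$ of $D$ we may write $H=(\bigotimes_{c\in A}\K^d)\otimes H''$, with each $c\in A$ acting on its own factor. For subspaces $U_c\subseteq\K^d$ this gives
\begin{equation}\label{eq:tensor}
\bigcap_{c\in A}\varphi_c(U_c)=\Bigl(\bigotimes_{c\in A}U_c\Bigr)\otimes H''.
\end{equation}
This space is the image of $\prod_{c\in A}\varphi_c(M_c)$, where $M_c$ has image $U_c$.

In any placement we define, for each piece $S$ and each $v\in S$,
\[
Y_{S,v}=\varphi_S(X_{S,v})\cap\!\!\bigcap_{c\in A_S\setminus\{S\}}\!\!\varphi_c(X_c),\qquad
O_{S,v}=\bigcap_{c\in A_S}\varphi_c(E_{c,v}),\qquad
J_{S,v}=\!\!\sum_{c\in L(v,S)}\!\!\varphi_c(E_{c,v}).
\]
The space $Y_{S,v}$ will carry the part of $x_v$ sent through the piece $S$. By \eqref{eq:tensor}, $\rdim Y_{S,v}=w_S$. Also by \eqref{eq:tensor}, $\rdim O_{S,v}$ is the same in all placements and is at most $\prod_{c\in A_S}p_v(c)$. Since the inner code satisfies \eqref{eq:align},
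\begin{equation}\label{eq:own}
O_{S,v}=Y_{S,v}\oplus\sum_{u\in S\cap B(v)}Y_{S,u}.
\end{equation}
Condition (i) of Definition~\ref{def:mask} gives
\begin{equation}\label{eq:foreign}
Y_{S',u}\subseteq J_{S,v}\qquad\text{whenever }S'\ne S\text{ and }u\in S'\cap B[v].
\end{equation}
Our goal is a placement in which all the intersections $O_{S,v}\cap J_{S,v}$ are small.

\subsection{The interference is small in every placement}

The next lemma is the subspace form of Shearer's bound \cite{SMLM}. We give a proof because we need it in positive characteristic.

\begin{lemma}\label{lem:lll}
In every placement, $\rdim J_{S,v}\le1-Q_D(L(v,S),p_v)$.
\end{lemma}

\begin{proof}
Write $L=L(v,S)$. By (iii), $Z_U>0$ for all $U\subseteq L$. Let $h(U)=1-\rdim\sum_{c\in U}\varphi_c(E_{c,v})$.

Take $c\in U\subseteq L$ and put $U'=U\setminus\Gamma[c]$. In the identification $H=\K^d\otimes H'$ for $c$, the sum of the subspaces indexed by $U'$ has the form $\K^d\otimes T$. Adding $E_{c,v}\otimes H'$ to it raises its relative dimension by at most $p_v(c)h(U')$. Adding the same space to the larger sum indexed by $U\setminus\{c\}$ raises it by no more. Hence
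\[
h(U)\ge h(U\setminus\{c\})-p_v(c)\,h(U').
\]
We show by induction on $|U|$ that $h(U)/Z_U\ge\theta$, where $\theta=h(U\setminus\{c\})/Z_{U\setminus\{c\}}$. By the inductive hypothesis, $h/Z$ is nondecreasing on the subsets of $U\setminus\{c\}$, so $h(U')\le\theta Z_{U'}$. By \eqref{eq:rec},
\[
h(U)\ge\theta\bigl(Z_{U\setminus\{c\}}-p_v(c)Z_{U'}\bigr)=\theta Z_U .
\]
As $h(\emptyset)=Z_\emptyset=1$, we conclude that $h(L)\ge Z_L=Q_D(L,p_v)$.
\end{proof}

\subsection{Serving one user}

\begin{lemma}\label{lem:one}
Fix a piece $S$ and $v\in S$. For every placement there is another placement with the same value of $\rdim J_{S,v}$ in which $O_{S,v}\cap J_{S,v}=0$.
\end{lemma}

\begin{proof}
Let $(H,\varphi)$ be the given placement, and let $L=L(v,S)$. Put
\[
H_0=H\otimes\bigotimes_{c\in A_S}\K^d,\qquad H_1=\bigotimes_{c\notin L\cup A_S}\K^d .
\]
On $H_0\otimes H_1$, let the labels of $L$ act on $H$ through $\varphi$, and let every other label act on its own factor. This is a placement with the same $\rdim J_{S,v}$. In it, $J_{S,v}=J\otimes H_1$ and $O_{S,v}=O\otimes H_1$ for some subspaces $J,O\subseteq H_0$.

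By Lemma~\ref{lem:lll} and (iii), $\dim J+\dim O\le\dim H_0$. So there is an invertible operator $g$ on $H_0$ with $gO\cap J=0$. Conjugate the homomorphisms of all labels in $A_S$ by $g\otimes I$. This replaces $O$ by $gO$ and leaves $J$ unchanged. Commutation can be lost only between a label of $A_S$ and a label of $L$. Such labels are adjacent by (ii), so the result is again a placement.
\end{proof}

\subsection{Merging placements}

\begin{lemma}\label{lem:glue}
Given placements $(H^1,\varphi^1),\dots,(H^s,\varphi^s)$, there is a single placement in which, for every piece $S$ and every $v\in S$, $\rdim(O_{S,v}+J_{S,v})$ is at least as large as in each of the given ones.
\end{lemma}

\begin{proof}
Let $H=H^1\otimes\dots\otimes H^s$, and let
\[
\Phi_c=\varphi^1_c\otimes\dots\otimes\varphi^s_c:\ \End\bigl((\K^d)^{\otimes s}\bigr)\to\End(H).
\]
The images of $\Phi_c$ and $\Phi_{c'}$ commute when $c\ne c'$ are non-adjacent. So every tuple $g=(g_c)_{c\in\cC}$ of invertible operators on $(\K^d)^{\otimes s}$ defines a placement
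\[
\varphi^g_c(M)=\Phi_c\bigl(g_c\,(M\otimes I\otimes\dots\otimes I)\,g_c^{-1}\bigr).
\]
Suppose that every $g_c$ is the operator exchanging the first and the $i$th tensor factors (the identity if $i=1$). Then $\varphi^g_c(M)$ acts as $\varphi^i_c(M)$ on $H^i$ and as the identity on the other factors. For this choice of $g$, all relative dimensions are those of the $i$th placement.

For general $g$, the space $O_{S,v}+J_{S,v}$ is the column space of a matrix whose entries are polynomials in the entries of the $g_c$ and $g_c^{-1}$. The requirement that its relative dimension be at least its value in the $i$th placement is therefore Zariski open. We have just seen that some $g$ meets it. A product of general linear groups over $\K$ is irreducible, so these finitely many nonempty open sets have a common point.
\end{proof}

\subsection{The code}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
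Fix $\varepsilon>0$. For each piece $S$ and $v\in S$, let $\mu_{S,v}$ be the supremum of $\rdim J_{S,v}$ over all placements. Take a placement that comes within $\varepsilon$ of this supremum, and apply Lemma~\ref{lem:one} to it. In the resulting placement,
\[
\rdim(O_{S,v}+J_{S,v})\ge\rdim O_{S,v}+\mu_{S,v}-\varepsilon .
\]
By Lemma~\ref{lem:glue}, a single placement $(H,\varphi)$ satisfies this inequality for all pairs $(S,v)$. It also satisfies $\rdim J_{S,v}\le\mu_{S,v}$. Hence
\begin{equation}\label{eq:small}
\rdim(O_{S,v}\cap J_{S,v})\le\varepsilon\qquad\text{for all pieces $S$ and all }v\in S.
\end{equation}

Fix $v\in S$, and let $O'$ be the second summand in \eqref{eq:own}. By \eqref{eq:foreign}, every space $Y_{S',u}$ with $u\in B[v]$ and $(S',u)\ne(S,v)$ lies in $J_{S,v}+O'$. Suppose $y\in Y_{S,v}$ equals $j+o$ with $j\in J_{S,v}$ and $o\in O'$. Then $j\in O_{S,v}\cap J_{S,v}$, and $y$ is the projection of $j$ onto $Y_{S,v}$ along $O'$. So \eqref{eq:small} gives
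\[
\rdim\bigl(Y_{S,v}\cap(J_{S,v}+O')\bigr)\le\varepsilon .
\]

Put $Y_u=\sum_{S\ni u}Y_{S,u}$. Start from $\sum_{u\in B(v)}Y_u$ and add the spaces $Y_{S,v}$, $S\ni v$, one at a time. Each raises the relative dimension by at least $w_S-\varepsilon$. Thus $Y_v$ has a subspace of relative dimension at least $\sum_{S\ni v}w_S-|\cP|\varepsilon$ that meets $\sum_{u\in B(v)}Y_u$ trivially. Shrinking these subspaces to the smallest of their dimensions gives a linear index code in $H$. As $\varepsilon\to0$, we find that $\beta_q(\cG)$ is at most the value of the cover. Induction on $|V|$ now gives $\beta_q(\cG)\le\sigma^*(\cG)$.

To prove $\sigma^*\le\sigma$, let $(\rho,t)$ be feasible in Theorem~\ref{thm:main}. Use no masks, and take $D=D_\rho$, $\kappa_S=k_S+1$ and $\pi_S=\rho_S/t$. Let $L(v,S)$ consist of the pieces other than $S$ that meet $B[v]$. Conditions (i) and (ii) are clear. For $W\subseteq L(v,S)$ we have $Z_W-p_v(S)=Z_{W\cup\{S\}}>0$, which is (iii). Choosing $v\in S$ with $|S\cap B[v]|=k_S+1$ shows that $\kappa_S\pi_S=p_v(S)<1$. This masked cover has value at most $t$.

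Finally, the cover with one piece shows that $\sigma^*(\cG|_S)\le k_S+1$. In particular $\sigma^*\le\RLP$ on a single vertex. For larger graphs we use induction. Let $\rho$ be optimal for $\RLP(\cG)$, and let $t>\RLP(\cG)$. Use no masks, and take $D$ complete, $\kappa_S=\sigma^*(\cG|_S)$, $\pi_S=\rho_S/t$ and $L(v,S)=\cP\setminus\{S\}$. Since $\kappa_S\le\RLP(\cG|_S)$, we have $\sum_Sp_v(S)<1$, and (iii) follows from Lemma~\ref{lem:facts}(a). Since $\kappa_S\le k_S+1$, we get $\kappa_S\pi_S<1$ as before. Hence $\sigma^*(\cG)\le t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:mask} gives $\beta_q\le\sigma$. Lemma~\ref{lem:facts}(a) shows that every $t>\LP(\cG)$ is feasible, so $\sigma\le\LP$.

For the last inequality, let $(\rho,t)$ be feasible and fix $v$. Put $\alpha=\sum_{S\ni v}p_v(S)$, so that $\alpha\ge1/t$. Let $U$ consist of the sets of $\cP$ that meet $B[v]$ but do not contain $v$. The sets containing $v$ are adjacent to each other and to all of $U$, so \eqref{eq:main} gives $Z_U-\alpha>0$. By Lemma~\ref{lem:facts}(b),
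\[
\frac1t\le\alpha<Z_U\le\exp\Bigl(-\sum_{S\in U}p_v(S)\Bigr).
\]
Therefore $\sum_Sp_v(S)<1+\ln t$, and $\rho$ is feasible in \eqref{eq:AM} with value $t(1+\ln t)$.
\end{proof}

\section{Separation from earlier schemes (proof of Theorem \ref{thm:sep})}\label{sec:sep}

\subsection{The earlier programs on undirected graphs}

On undirected graphs, the programs of \cite{AM} gain nothing over fractional clique covers. This extends the theorem of K\"orner, Pilotto and Simonyi \cite{KPS} that the local chromatic number is at least the fractional chromatic number, and we use their random ordering argument.

\begin{lemma}\label{lem:collapse}
Let $\cG$ be undirected, let $\rho\ge0$, and let $\kappa_S\ge\fcc(\cG|_S)$ whenever $\rho_S>0$. Suppose that $\sum_{S\ni v}\rho_S\ge1$ and $\sum_S\min\{|S\cap B[v]|,\kappa_S\}\rho_S\le t$ for all $v$. Then $t\ge\fcc(\cG)$. In particular, $\LP(\cG)\ge\fcc(\cG)$ and $\RLP(\cG)\ge\fcc(\cG)$.
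\end{lemma}

\begin{proof}
For each $S$, take an optimal fractional clique cover of $\cG|_S$ in which every vertex has weight exactly $1$. Scale it by $\rho_S$ and add these covers. Every vertex is now covered with weight at least $1$, and the cliques meeting any $B[v]$ have total weight at most $t$.

Give each clique an independent exponential clock whose rate is its weight. Select $v$ if the first clique to ring, among those meeting $B[v]$, contains $v$. This has probability at least $1/t$. Suppose two non-adjacent vertices $u,v$ were selected, through cliques $C_u$ and $C_v$. Both cliques meet both $B[u]$ and $B[v]$, so $C_u=C_v$, which is impossible. The selected set is thus a clique, and $t$ times its distribution is a fractional clique cover.

Greedy coloring of the complement gives $k_S+1\ge\fcc(\cG|_S)$, which settles $\LP$. For $\RLP$, use induction on $|V|$.
\end{proof}

Since $\fcc\ge\TS$, the main task is to bound $\TS$ from below. We start from the set pairs of Bollob\'as \cite{Bo}, which for $a=1$ lead to the universal graphs for local colorings \cite{EFHKRS}. We keep only the pairs that fit a random commutation graph, and show by counting that scalar codes cannot exploit this restriction. Counting arguments for minrank were used earlier for random graphs \cite{GRW,ABGMM}.

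\subsection{Set pairs and assignments}

Put $m=a+b$, $R=\binom ma$, $\Lambda=2^m$ and $\eta=\Lambda^{-4}$. Note that $R\le\Lambda$ and $m^2\le2\Lambda$. Let $P=\Lambda^{C_1}$, where $C_1$ is a sufficiently large absolute integer. The constants in $O(\cdot)$ are absolute and do not depend on $C_1$.

A \emph{point} is a pair $(i,x)\in[m]\times[P]$, and $i$ is its \emph{position}. Let $\Omega$ be the set of pairs $\omega=(I,\bx)$ with $I\subseteq[m]$, $|I|=a$ and $\bx\in[P]^m$. The \emph{tails} of $\omega$ are the points $(i,x_i)$ with $i\in I$, and its \emph{heads} are the points $(j,x_j)$ with $j\notin I$. Let $\arc(\omega)$ be the set of the $ab$ ordered pairs (tail, head). Write $\bar e$ for the reverse of an ordered pair $e$.

Two elements of $\Omega$ \emph{clash} if an arc of one is the reverse of an arc of the other. This relation is symmetric and irreflexive. For fixed $\bx$, the $R$ elements $(I,\bx)$ clash pairwise.

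For $1\le r\le R$, an \emph{$r$-assignment} chooses a field $\F$ and a subspace $W_e\subseteq\F^r$ for each ordered pair $e$ of points. It \emph{serves} $\omega$ if
\begin{equation}\label{eq:serve}
\bigcap_{e\in\arc(\omega)}W_e\ \not\subseteq\sum_{e\in\arc(\omega)}W_{\bar e}.
\end{equation}

\begin{lemma}\label{lem:assign}
\begin{enumerate}
\item[(a)] For each $\bx$, an $r$-assignment serves at most $r$ of the elements $(I,\bx)$.
\item[(b)] Suppose that the elements of $\Sigma\subseteq\Omega$ have at most $s$ arcs in total. Then the served subset of $\Sigma$ takes at most $\exp(O(s\Lambda^4\ln P))$ values, over all $r\le R$ and all $r$-assignments.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each served element, pick a vector in the left side of \eqref{eq:serve} and outside the right side. Since the elements clash pairwise, the right side for one of them contains the vectors of all the others. So the chosen vectors are linearly independent.

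(b) Fix $r$. Write each $W_e$ both as the kernel of an $r\times r$ matrix and as the image of another. Only $4r^2s$ entries are relevant to $\Sigma$. For $\omega\in\Sigma$, the left side of \eqref{eq:serve} is the kernel of an $abr\times r$ matrix $M_1$ made of these blocks. The right side is the image of an $r\times abr$ matrix $M_2$. The two sides intersect in dimension $\rank M_2-\rank M_1M_2$, so $\omega$ is served exactly when
\[
\rank M_2-\rank M_1M_2<r-\rank M_1 .
\]
This is determined by which minors of order at most $r$ of $M_1$, $M_2$ and $M_1M_2$ vanish. In total there are at most $3\cdot4^{abr}|\Omega|=\exp(O(\Lambda^2\ln P))$ such minors. Each has degree at most $2r$, and the absolute values of its coefficients sum to at most $r!\,r^r$. Apply Lemma~\ref{lem:zero} and sum over $r$.
\end{proof}

\subsection{A random commutation graph}

Join each two points in different positions independently with probability $1/2$, and call the resulting graph $D_0$. Put $\xi_{ij}(x,y)=1$ if $(i,x)$ and $(j,y)$ are joined, and $\xi_{ij}(x,y)=-1$ otherwise. The \emph{pattern} of $\bx$ is the graph on $[m]$ induced by the points $(i,x_i)$. Let $F_I$ be the complete bipartite graph between $I$ and $[m]\setminus I$, and let
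\[
\Omega_0=\{(I,\bx)\in\Omega:\ \bx\text{ has pattern }F_I\}.
\]

\begin{lemma}\label{lem:blind}
There is a choice of $D_0$ for which $\Omega_0$ is nonempty and, for every $r\le R$, every $r$-assignment serves at most a fraction $r/R+\eta$ of $\Omega_0$.
\end{lemma}

\begin{proof}
We first establish two properties of $D_0$.

Fix a position, $h$ points in distinct other positions, and a prescription of adjacency or non-adjacency to each of them. By Hoeffding's inequality, the number of points in the fixed position that obey the prescription is $(1\pm P^{-1/3})P2^{-h}$, except with probability at most $2\exp(-2P^{1/3}/\Lambda^2)$. There are at most $m(2P+1)^m$ such events. So for large $C_1$, the following holds with probability greater than $1/2$.
\begin{enumerate}
\item[(P1)] On any $h\le m$ positions, each pattern is taken by $(1\pm P^{-1/3})^hP^h2^{-\binom h2}$ tuples.
\end{enumerate}

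A \emph{slice} of $\Omega$ is obtained by fixing $I$, two positions $i<j$ that are both in $I$ or both outside $I$, and all coordinates of $\bx$ other than $x_i,x_j$. We identify it with $[P]^2$. No arc joins positions $i$ and $j$, so a slice has at most $abP$ arcs. A \emph{test set} of the slice is the intersection of one of its served subsets with a rectangle $U_1\times U_2\subseteq[P]^2$. There are at most $m^2RP^m$ slices and $4^P$ rectangles. By Lemma~\ref{lem:assign}(b), there are $\exp(O(P\Lambda^5\ln P))$ test sets in all, and they do not depend on $D_0$. A sum of at most $P^2$ independent signs exceeds $P^{5/3}$ in absolute value with probability at most $2\exp(-P^{4/3}/2)$. So for large $C_1$, the following also holds with probability greater than $1/2$.
\begin{enumerate}
\item[(P2)] Every test set $T$ of every slice satisfies $\bigl|\sum_{(x,y)\in T}\xi_{ij}(x,y)\bigr|\le P^{5/3}$.
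\end{enumerate}

Fix $D_0$ with both properties, fix an $r$-assignment, and put $M_0=P^m2^{-\binom m2}$. For a graph $F\supseteq F_I$ on $[m]$, let $s(I,F)$ be the number of $\bx$ with pattern $F$ such that $(I,\bx)$ is served.

Let $ij$ be a non-edge of $F$, so that $i$ and $j$ are on the same side of $I$. Fix the other $m-2$ coordinates so that their pattern agrees with $F$. By (P1), there are at most $\Lambda^2M_0/P^2$ ways to do so. The pairs $(x_i,x_j)$ whose adjacencies to the fixed points agree with $F$ form a rectangle. So this slice contributes to $s(I,F+ij)-s(I,F)$ the sum of $\xi_{ij}$ over a test set. By (P2),
\[
|s(I,F+ij)-s(I,F)|\le\Lambda^2P^{-1/3}M_0 .
\]
Add the missing edges of $F_I$ one at a time, until the complete graph $K_m$ is reached. Then sum over $I$, and use Lemma~\ref{lem:assign}(a) and (P1). This gives
\begin{align*}
\sum_Is(I,F_I)&\le\sum_Is(I,K_m)+Rm^2\Lambda^2P^{-1/3}M_0\\
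&\le r(1+P^{-1/3})^mM_0+Rm^2\Lambda^2P^{-1/3}M_0 .
\end{align*}
By (P1), $|\Omega_0|\ge R(1-P^{-1/3})^mM_0$. The served fraction is therefore at most $r/R+O(\Lambda^3P^{-1/3})$, which is at most $r/R+\eta$ for large $C_1$.
\end{proof}

\subsection{The graph and its parameters}

Fix $D_0$ as in Lemma~\ref{lem:blind}, and draw $n_0=P^3$ independent uniform samples from $\Omega_0$. By Lemma~\ref{lem:assign}(b), $\Omega$ has $\exp(O(P^2\Lambda^5\ln P))$ served subsets. For each of them, the fraction of samples in it exceeds its density in $\Omega_0$ by more than $\eta$ with probability at most $\exp(-2\eta^2P^3)$. For large $C_1$ we can therefore fix the samples so that every $r$-assignment serves at most $(r/R+2\eta)n_0$ of them.

Let $\cG_0$ be the undirected graph on the samples in which two vertices are adjacent unless they clash. Let $\cG$ be obtained from $\cG_0$ by replacing each vertex with a clique of $4n_0R^2$ \emph{twins}. Twins of different vertices are adjacent exactly when those vertices are. Then $\cG$ has $4n_0^2R^2\le2^{Cm}$ vertices. The twins are needed only for composite coding.

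\emph{Lower bounds.} Consider a scalar code of length $r\le R$ for $\cG_0|_S$. Let $W_e$ be the span of the vectors of those vertices of $S$ that have $e$ as an arc. By \eqref{eq:align}, this $r$-assignment serves all of $S$. Hence
\[
|S|\le(1+2\eta R)\,\frac{rn_0}{R}.
\]
For $r>R$ this inequality is trivial. Any time sharing has $\sum_S\rho_S|S|\ge n_0$, so
\begin{equation}\label{eq:ts}
\fcc(\cG_0)\ge\TS(\cG_0)\ge\frac{R}{1+2\eta R}\ge R-\frac14 .
\end{equation}
Since $\cG_0$ is an induced subgraph of $\cG$, the same bounds hold for $\cG$. Lemma~\ref{lem:collapse} extends them to $\LP(\cG)$ and $\RLP(\cG)$. Appendix~\ref{app:cc} deduces from \eqref{eq:ts} that $\CC(\cG)\ge R-1/2$.

\emph{Upper bound on $\sigma^*$.} Let $0<x<x_0$. The pieces are the cliques of twins, with $\kappa_S=\pi_S=1$. The masks are the points, each of weight $x$. If $S$ comes from $\omega\in\Omega_0$, let $A_S$ consist of $S$ and the tails of $\omega$, and let $L(v,S)$ be the set of heads of $\omega$. Let $D$ consist of $D_0$ and the edges joining each piece to its heads.

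Because $\omega\in\Omega_0$, the sets $A_S$ and $L(v,S)$ are independent and completely joined to each other, which gives (ii). If $\omega'$ clashes with $\omega$, then some tail of $\omega'$ is a head of $\omega$, which gives (i). Condition (iii) reads $x^a<(1-x)^b$, and it holds since $x<x_0$. The value of this cover is $x^{-a}$. Letting $x\to x_0$ gives $\sigma^*(\cG)\le x_0^{-a}$.

\emph{Upper bound on $\sigma$ when $a=1$.} Group the vertices of $\cG$ by their unique tail. The groups are cliques, and we give each of them weight $1$. Two groups conflict only if their points are adjacent in $D_0$. The groups meeting $B(v)$ belong to heads of $v$, so there are at most $b$ of them and no two conflict. Hence $Q_{D_\rho}(\cP,p_v)\ge(1-1/t)^b-1/t$, which is positive for $t>1/x_0$. This completes the proof of Theorem~\ref{thm:sep}. \hfill$\square$

\appendices

\section{Zero patterns over all fields}\label{app:zero}

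The \emph{zero pattern} of integer polynomials $f_1,\dots,f_M$ at a point $z\in\F^s$ is the set $\{j:f_j(z)\ne0\}$. The following is Nelson's all-fields version \cite{Ne} of a bound of R\'onyai, Babai and Ganapathy \cite{RBG}. We include its short proof.

\begin{lemma}\label{lem:zero}
Let $f_1,\dots,f_M\in\mathbb Z[z_1,\dots,z_s]$ have degree at most $\delta\ge1$, and let the absolute values of the coefficients of each sum to at most $A\ge3$. Then the number $\nu$ of zero patterns that occur over all fields together satisfies $\ln\nu=O(s\ln(2M\delta)+\ln\ln A)$.
\end{lemma}

\begin{proof}
For each pattern $T$ that occurs, fix a witness point and put $g_T=\prod_{j\in T}f_j$. Suppose that $\sum_T\epsilon_Tg_T=0$, with $\epsilon_T\in\{0,\pm1\}$ not all zero. Take an inclusion-minimal $T$ with $\epsilon_T\ne0$, and evaluate at its witness. All other terms vanish and this one does not, a contradiction.

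So the $2^\nu$ subset sums of the $g_T$ are distinct polynomials. They are supported on a common set of at most $(M\delta+1)^s$ monomials, and their coefficients are at most $\nu A^M$ in absolute value. Hence $\nu\le(M\delta+1)^s\log_2(3\nu A^M)$, which gives the claim.
\end{proof}

\section{The lower bound for composite coding}\label{app:cc}

A \emph{decoding choice} is a tuple $\bT=(T_v)_{v\in V}$ with $v\in T_v\subseteq B[v]$. The enhanced composite coding rate $\CC(\cG)$ of \cite{LSAK} is the least $t$ for which there are nonnegative numbers $\alpha_u^{\bT}$ ($u\in V$) and $\gamma_W^{\bT}$ ($W\subseteq V$) such that, for every $v$,
\begin{gather}
\sum_{\bT}\alpha_v^{\bT}\ge1,\qquad\sum_{\bT}\ \sum_{W\cap B[v]\ne\emptyset}\gamma_W^{\bT}\le t,\label{eq:cc1}\\
\sum_{u\in L}\alpha_u^{\bT}\le\sum_{\substack{W\subseteq T_v\cup N(v)\\ W\cap L\ne\emptyset}}\gamma_W^{\bT}
\qquad\text{for all $\bT$ and all }L\subseteq T_v.\label{eq:cc2}
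\end{gather}

Take a feasible solution for the graph $\cG$ of Section~\ref{sec:sep}. We may assume that $t\le R$. Using \eqref{eq:cc2} with $L=T_v$, and then \eqref{eq:cc1}, we get
\[
\sum_{\bT}\sum_{u\in T_v}\alpha_u^{\bT}\le R\qquad\text{for every }v.
\]
Choose one twin of each vertex of $\cG_0$, independently and uniformly. The chosen set $U$ induces a copy of $\cG_0$. For $u\in U$, call $(u,\bT)$ \emph{spoiled} if $u\in T_v$ for some $v\in U\setminus\{u\}$. Given that $v$ is chosen, any other vertex is chosen with probability at most $1/(4n_0R^2)$. So the expected sum of $\alpha_u^{\bT}$ over the spoiled pairs is at most $n_0R/(4n_0R^2)=1/(4R)$. Fix $U$ for which the sum is at most $1/(4R)$.

For each $W$ and $\bT$, give weight $\gamma_W^{\bT}$ to the set
\[
\{u\in W\cap U:\ (u,\bT)\text{ is not spoiled and }W\subseteq T_u\cup N(u)\}.
\]
If $u\ne u'$ belong to this set, then $u'\in T_u\cup N(u)$ and $u'\notin T_u$. So the set is a clique. By \eqref{eq:cc2} with $v=u$ and $L=\{u\}$, these cliques cover each $u\in U$ with weight at least $1-1/(4R)$. By \eqref{eq:cc1}, those that meet any $B[v]$ have total weight at most $t$. After rescaling the weights, Lemma~\ref{lem:collapse} and \eqref{eq:ts} give
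\[
t\ge\Bigl(1-\frac1{4R}\Bigr)\fcc(\cG_0)\ge R-\frac12 .
\]

\end{document}
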